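\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{^{\top}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\qs}{q^{\mathrm{sdp}}}
\newcommand{\rel}{\mathrel{\mathcal{R}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Conditional Infimum, Schur Complements\\
and Hidden Convexity under Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chancelier and De Lara proved that the minimum of a quadratic function under the
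constraints $w_i^2=x_i$ is convex in~$x$ if and only if the function is
block-signed. We extend this characterization to any mixture of constraints
$w_i^2=x_i$ and $w_i^2\le x_i$, and to constraints $w_i^2\ge x_i$ on a block of
variables in which the function is strictly convex. The condition is a finite
test: two explicit kinds of matrices must not occur in the Schur complements of
one matrix built from the data. Convex functions under upper bounds and
block-signed functions under upper bounds or equalities pass the test, and so do
open sets of functions that are neither convex nor block-signed. The same test
is necessary and sufficient for the exactness of the semidefinite relaxation with
monotone convex penalties, and for the corresponding S-procedure. Deciding it is
coNP-complete.
\end{abstract}

\section{Introduction}

A nonconvex minimization problem can sometimes be solved globally because it is
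convex in other variables. When the objective~$q$ is quadratic and the
constraints only involve the squares of the unknowns, the natural new variables
are these squares. Chancelier and De Lara~\cite{CDL} study this change of
variables by means of the conditional infimum
\[
  x\mapsto\inf\{q(w)\mid w_1^2=x_1,\dots,w_n^2=x_n\}.
\]
Their main theorem \cite[\S3.1.3]{CDL} states that this function is convex if and
only if $q$ is \emph{block-signed}, meaning that sign changes of the variables
make all linear and off-diagonal coefficients nonpositive. They deduce a convex
reformulation of the minimization of $q(w)+\phi(w_1^2,\dots,w_n^2)$ for every
convex~$\phi$, and they suggest that theirs is the most general such condition
for constraints on squares \cite[\S3.2.1]{CDL}. The sufficiency of the sign
condition, phrased as exactness of a semidefinite relaxation, goes back to
Zhang~\cite{Zhang} and to Kim and Kojima~\cite{KK}; see also Sojoudi and
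Lavaei~\cite{SL}.

In many applications, $\phi$ is nondecreasing. This is so for centered boxes,
for intersections of coaxial ellipsoids and for regularization by powers of the
Euclidean norm. The relevant conditional infimum is then the one with constraints
$w_i^2\le x_i$, for which \cite{CDL} gives only a sufficient condition. Here the
signs of the coefficients cannot decide the matter, as this conditional infimum
is also convex for every convex~$q$. In the literature on semidefinite
relaxations, convexity and sign patterns are two separate sources of exactness.
Recently, Kojima, Kim and Arima~\cite{KKA} combined them on sparse problems whose
cliques share at most one index. Other criteria
\cite{AFKY,BY,KKW,WKK} bear on the dual feasible matrices; they are sufficient
conditions, or are quantified over a continuum of multipliers. We know of no
earlier finite condition on the coefficients of~$q$ that is both necessary and
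sufficient.

In this paper, we give such a condition, for any mixture of equalities and
inequalities (Theorem~\ref{th:main}). We show that convexity can fail for only
two reasons, both visible on a Schur complement. The first is a submatrix with
nonpositive diagonal that is not block-signed. The second is a $3\times3$
submatrix that becomes a rank-one positive semidefinite matrix without zero
entries when its diagonal is raised. With equalities only, we recover the theorem
of~\cite{CDL}. With upper bounds, every pattern of nonzero signs contains an open
set of nonconvex functions whose conditional infimum is convex.

The passage from exactness to kernels of dual matrices is standard (see
\cite{KKW}). Such kernels also appear in factor analysis. There, theorems of
Shapiro and of Reiers{\o}l, exposed in~\cite{NGTB}, tell when a positive
semidefinite matrix of corank at least two can be reached by changing a diagonal
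freely, or by lowering it. Upper bounds on squares correspond to \emph{raising} a
diagonal, and our main technical result (Proposition~\ref{pr:key}) deals with
this case.

\medskip
The plan is the following. Sect.~\ref{sec:dual} defines the conditional infimum
and translates its convexity into a property of kernels.
Sect.~\ref{sec:main} contains the finite characterization, followed by special
cases and comparisons. Sect.~\ref{sec:appl} draws the consequences for hidden
convexity and for the S-procedure, and Sect.~\ref{sec:conclusion} concludes.
Appendix~\ref{app} settles the complexity of the test.

\section{Conditional infimum with respect to constraints on squares}
\label{sec:dual}

In~\S\ref{ss:def}, we set the problem and make it homogeneous.
In~\S\ref{ss:split}, we give a dual characterization of convexity.
In~\S\ref{ss:test}, we use it to turn lower bounds into upper bounds.

We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=(z_i^2)_i$. Matrices are real. If $M$
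is a symmetric matrix indexed by a finite set~$V$ and $I\subset V$, then $M_I$
is the principal submatrix on~$I$. When $M_I\succ0$ (which is true by convention
for $I=\emptyset$), the Schur complement of $M_I$ in~$M$ is denoted by $M/I$, and
is indexed by $V\setminus I$. We freely use the following classical facts, in
which $M_I\succ0$.
\begin{itemize}
\item We have $M\succeq0$ if and only if $M/I\succeq0$. Dropping the coordinates
  in~$I$ maps $\ker M$ bijectively onto $\ker(M/I)$.
\item For $I'$ disjoint from~$I$, we have $M_{I\cup I'}\succ0$ if and only if
  $(M/I)_{I'}\succ0$, and then $(M/I)/I'=M/(I\cup I')$.
\end{itemize}
Also, if $M\succeq0$ and $W\subset V$, then $\ker M_W$ identifies with the set of
vectors of $\ker M$ supported in~$W$.

\subsection{Definitions and homogenization}
\label{ss:def}

Let $\Lambda$ be a symmetric $n\times n$ matrix, let $\delta\in\RR^n$, and set
\[
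  q(w)=w\T\Lambda w+\delta\T w .
\]
We fix a partition $[n]=J\cup E\cup K$ into possibly empty sets, and we define a
correspondence~$\mathcal R$ between $\RR^n$ and $\RR_+^n$ by
\[
  w\rel x\iff
  w_i^2\le x_i\ (i\in J),\qquad w_i^2=x_i\ (i\in E),\qquad w_i^2\ge x_i\ (i\in K).
\]

\begin{definition}
Following \cite{CDL}, the \emph{conditional infimum} of $q$ with respect
to~$\mathcal R$ is
\[
  \qh(x)=\inf\{q(w)\mid w\rel x\},\qquad x\in\RR_+^n .
\]
\end{definition}

Throughout the paper, we assume that
\begin{equation}\label{eq:standing}
  \Lambda_K\succ0 .
\end{equation}
This is no assumption when there are no lower bounds. If $\Lambda_K$ has a
negative eigenvalue, then $\qh\equiv-\infty$. Thus \eqref{eq:standing} only leaves
out the case of a singular positive semidefinite~$\Lambda_K$.

For any symmetric matrix~$A$ indexed by~$V$, and any $K\subset V$ with
$A_K\succ0$, we set
\[
  G_{A,K}(x)=\min\{z\T Az\mid z_i^2\le x_i\ (i\notin K),\ z_i^2\ge x_i\ (i\in K)\},
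  \qquad x\in\RR_+^V,
\]
and $G_A=G_{A,\emptyset}$. As $A_K\succ0$, minimizers exist and are bounded locally
uniformly in $(A,x)$. A feasible point for~$x$ becomes feasible for~$x'$ after
moving each coordinate by at most $|\sqrt{x_i}-\sqrt{x_i'}|$. Hence $G_{A,K}(x)$ is
continuous in~$(A,x)$. It is also positively homogeneous of degree one in~$x$.

The \emph{bordered matrix} of~$q$ is the symmetric matrix~$A$ indexed by
$\{0\}\cup[n]$ with entries
\[
  A_{0i}=\delta_i/2,\qquad A_{ij}=\Lambda_{ij}\quad(i,j\in[n],\ i\ne j),\qquad
  A_{ii}=\begin{cases}\Lambda_{ii}&\text{if } i\in J\cup K,\\
  -1&\text{if } i\in E\cup\{0\}.\end{cases}
\]

\begin{lemma}\label{le:hom}
If $A$ is the bordered matrix of~$q$, then
\begin{equation}\label{eq:hom}
  \qh(x)=G_{A,K}(1,x)+1+\sum_{i\in E}(\Lambda_{ii}+1)x_i ,
\end{equation}
and the infimum defining $\qh(x)$ is attained. The function $\qh$ is convex if and
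only if $G_{A,K}$ is convex.
\end{lemma}

\begin{proof}
The form $z\T Az$ is concave in each coordinate $z_i$ with $i\in E\cup\{0\}$. In a
minimizer, these coordinates can therefore be moved, one at a time, to endpoints
of their intervals. Changing $z$ into~$-z$ if needed, we get a minimizer $z=(1,w)$
with $w\rel x$. Since $z\T Az=q(w)-1-\sum_{i\in E}(\Lambda_{ii}+1)w_i^2$ for all
$z=(1,w)$, this gives~\eqref{eq:hom} and attainment. If $G_{A,K}$ is convex, so
is~$\qh$. If $\qh$ is convex, then $G_{A,K}(x_0,x)=x_0G_{A,K}(1,x/x_0)$ is convex on
$\{x_0>0\}$ as a perspective function, hence everywhere by continuity.
\end{proof}

\subsection{Split subspaces and dual characterization}
\label{ss:split}

\begin{definition}
A subspace $L\subset\RR^V$ is \emph{split} if it has a (possibly empty) basis of
vectors with pairwise disjoint supports. A \emph{circuit} of~$L$ is a minimal set
$C\subset V$ such that the coordinate forms $z_i$, $i\in C$, are linearly dependent
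on~$L$.
\end{definition}

\begin{lemma}\label{le:split}
A subspace is split if and only if it has no circuit with three or more elements.
If $L$ is not split, then $\sigma(L)$ is not convex.
\end{lemma}

\begin{proof}
If $L$ has a basis with disjoint supports, every coordinate form is a multiple of
an element of the dual basis, so circuits have at most two elements. Conversely,
suppose that circuits have at most two elements. Choose one form in each
proportionality class of nonzero coordinate forms. The chosen forms are a basis of
the dual of~$L$, and the corresponding basis of~$L$ has disjoint supports.

Let $C$ be a circuit with $|C|\ge3$. The projection of~$L$ onto $\RR^C$ is a
hyperplane $\{\sum_{i\in C}c_iz_i=0\}$, with all $c_i\ne0$. Its image
under~$\sigma$ has Lebesgue measure zero. This image contains $0$ and the vectors
$\mathbf e_i/c_i^2+\mathbf e_j/c_j^2$, $i\ne j$, which span~$\RR^C$ because
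$|C|\ge3$. Hence it is not convex. As it is a projection of $\sigma(L)$, the latter
is not convex either.
\end{proof}

\begin{proposition}\label{pr:dual}
Let $A$ be a symmetric matrix with $A_K\succ0$. Set $s_i=-1$ for $i\in K$ and
$s_i=1$ otherwise. Then $G_{A,K}$ is convex if and only if $\ker(A+D)$ is split for
every diagonal matrix~$D$ such that $A+D\succeq0$ and $s_iD_{ii}>0$ for all~$i$.
\end{proposition}

\begin{proof}
$\bullet$ Suppose that $G_{A,K}$ is convex, and let $D$ be as in the statement. If
$z$ is feasible for~$x$, then
\[
  z\T Az+\sum_iD_{ii}x_i=z\T(A+D)z+\sum_iD_{ii}(x_i-z_i^2)\ge0,
\]
with equality if and only if $z\in\ker(A+D)$ and $\sigma(z)=x$. Therefore
\[
  \sigma(\ker(A+D))=\Bigl\{x\in\RR_+^V\Bigm| G_{A,K}(x)+\sum_iD_{ii}x_i\le0\Bigr\}.
\]
This set is convex, so the kernel is split by Lemma~\ref{le:split}.

$\bullet$ Suppose that all these kernels are split. Let $A^t=A+t\diag(s)$, with
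$t>0$ so small that $A^t_K\succ0$. For $x$ with positive entries, consider the
semidefinite program
\begin{equation}\label{eq:sdp}
  \min\{\tr(A^tX)\mid X\succeq0,\ s_i(X_{ii}-x_i)\le0\text{ for all }i\}.
\end{equation}
It is strictly feasible. So is its dual, whose variable is a diagonal matrix~$D$
with $s_iD_{ii}\ge0$ and $A^t+D\succeq0$: take $D_{ii}$ negative and small on~$K$,
and large elsewhere. Hence there are optimal $X$ and~$D$, and $(A^t+D)X=0$.

By assumption, $\ker(A^t+D)$ has a basis $(v_k)$ with disjoint supports. Write
$X=\sum_{k,l}Y_{kl}v_kv_l\T$ with $Y\succeq0$, and set
\begin{equation}\label{eq:round}
  z=\sum_k\sqrt{Y_{kk}}\,v_k .
\end{equation}
Then $z_i^2=X_{ii}$ for all~$i$, and $(A^t+D)z=0$. It follows that $z$ is feasible
for~$x$ and that $z\T A^tz=-\sum_iD_{ii}X_{ii}=\tr(A^tX)$. Thus $G_{A^t,K}(x)$ is the
value of~\eqref{eq:sdp}, which is convex in~$x$. We conclude by continuity
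in~$(A,x)$.
\end{proof}

\subsection{The test matrix}
\label{ss:test}

Lower bounds are removed by a principal pivot transform (see~\cite{Tsa}).

\begin{definition}
Let $A$ be the bordered matrix of~$q$, and let $U=\{0\}\cup J\cup E$. The \emph{test
matrix} of~$q$ is
\[
  B=\begin{pmatrix}
      A_U-A_{UK}A_K^{-1}A_{KU}&A_{UK}A_K^{-1}\\[2pt]
      A_K^{-1}A_{KU}&-A_K^{-1}
    \end{pmatrix}.
\]
\end{definition}

When $K=\emptyset$, we simply have $B=A$. In all cases, $B_{ii}<0$ for $i\notin J$.

\begin{proposition}\label{pr:sweep}
The function $\qh$ is convex if and only if $G_B$ is convex.
\end{proposition}

\begin{proof}
Let $D$ and $\Delta$ be positive definite diagonal matrices indexed by $U$ and~$K$.
Consider the quadratic form
\[
  Q(u,v,y)=\begin{pmatrix}u\\v\end{pmatrix}\T A\begin{pmatrix}u\\v\end{pmatrix}
  +u\T Du-2y\T v+y\T\Delta^{-1}y
\]
on $\RR^U\times\RR^K\times\RR^K$. Its minimum over~$y$ is reached only at
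$y=\Delta v$, and is the form of $M=A+\diag(D,-\Delta)$. Its minimum over~$v$ is
reached only at $v=A_K^{-1}(y-A_{KU}u)$, and is the form of
$M'=B+\diag(D,\Delta^{-1})$. Hence $M\succeq0$ if and only if $M'\succeq0$. In that
case, both kernels are projections of the zero set of~$Q$, so that
$\ker M'=\{(u,\Delta v)\mid(u,v)\in\ker M\}$. One kernel is split if and only if the
other is. We conclude by Lemma~\ref{le:hom} and by Proposition~\ref{pr:dual},
applied to $(A,K)$ and to $(B,\emptyset)$.
\end{proof}

\section{Obstructions and convexity of the conditional infimum}
\label{sec:main}

Proposition~\ref{pr:dual} involves a continuum of multipliers, which we now
eliminate. In~\S\ref{ss:obs}, we define obstructions. In~\S\ref{ss:key}, we show
that they account for all kernels that are not split. The main theorem follows
in~\S\ref{ss:main}, and we make it explicit in special cases
in~\S\ref{ss:cases}.

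\subsection{Reductions and obstructions of a symmetric matrix}
\label{ss:obs}

A symmetric matrix~$S$ indexed by~$V$ is \emph{block-signed} if there is
$\varepsilon\in\{-1,1\}^V$ with $\varepsilon_i\varepsilon_jS_{ij}\le0$ for all
$i\ne j$. A cycle on three or more distinct indices is \emph{frustrated} if the
product of the numbers $-S_{ij}$ along it is negative. By Harary's balance
theorem~\cite{Harary}, $S$ is block-signed if and only if it has no frustrated
cycle.

\begin{definition}\label{de:obs}
A \emph{reduction} of a symmetric matrix~$S$ is a matrix $(S/I)_W$, where
$S_I\succ0$ and $W\subset V\setminus I$. It is \emph{proper} if $W\ne V$.
\begin{itemize}
\item A \emph{sign obstruction} is a symmetric matrix that has nonpositive
  diagonal and is not block-signed.
\item A \emph{rank-one obstruction} is a symmetric $3\times3$ matrix~$S$, with
  indices $a,b,c$, such that
  \begin{equation}\label{eq:triangle}
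    S_{ab}S_{ac}S_{bc}>0,\qquad
    S_{aa}\le\frac{S_{ab}S_{ac}}{S_{bc}},\qquad
    S_{bb}\le\frac{S_{ab}S_{bc}}{S_{ac}},\qquad
    S_{cc}\le\frac{S_{ac}S_{bc}}{S_{ab}} .
  \end{equation}
\end{itemize}
A matrix is \emph{unobstructed} if none of its reductions is an obstruction.
\end{definition}

A reduction of a reduction is a reduction. Conditions~\eqref{eq:triangle} say that
$rr\T-S$ is diagonal and nonnegative for some vector~$r$ without zero entries,
namely
\begin{equation}\label{eq:r}
  r=\sqrt{S_{ab}S_{ac}S_{bc}}\,\bigl(1/S_{bc},\,1/S_{ac},\,1/S_{ab}\bigr).
\end{equation}

\begin{definition}
A \emph{witness} for~$S$ is a matrix $M\succeq0$, indexed by some $W\subset V$, such
that $M-S_W$ is diagonal and nonnegative and $\ker M$ is not split.
\end{definition}

\begin{lemma}\label{le:witness}
\quad
\begin{enumerate}
\item\label{it:lift} Let $D\succeq0$ be diagonal. If a reduction of $S+D$ has a
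  witness, then so has~$S$.
\item\label{it:obs} Every obstruction has a witness.
\item\label{it:pf} A block-signed matrix has no witness.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:lift}. A witness for a reduction of $S+D$ has the form
$M'=((S+D)/I)_W+D'$, where $D'\succeq0$ is diagonal. Extend $D'$ by zeros and set
$M=(S+D+D')_{I\cup W}$. Then $M/I=M'$, so $M\succeq0$ and $\ker M'$ is a coordinate
projection of $\ker M$. A circuit of $\ker M'$ is thus a circuit of $\ker M$, and
$M$ is a witness for~$S$.

\ref{it:obs}. For a rank-one obstruction, $rr\T$ is a witness. In a sign
obstruction, take a shortest frustrated cycle and keep only its indices. The cycle
has no chord with a nonzero entry, since such a chord would cut it into two shorter
cycles, one of them frustrated. If its length is at least four, raise one diagonal
entry $S_{ii}$ to~$1$ and take the Schur complement of this entry. The two
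neighbors $a,b$ of~$i$ get the entry $-S_{ai}S_{ib}$, and we obtain a shorter
chordless frustrated cycle with nonpositive diagonal. Repeating, we reach a
frustrated triangle with nonpositive diagonal, which
satisfies~\eqref{eq:triangle}. We conclude by Item~\ref{it:lift}.

\ref{it:pf}. A witness would be block-signed too. By the Perron--Frobenius theorem,
applied after the sign changes, the least eigenvalue of each of its irreducible
diagonal blocks would be simple. Its kernel would therefore be split.
\end{proof}

\subsection{From witnesses to obstructions}
\label{ss:key}

\begin{proposition}\label{pr:key}
A symmetric matrix has no witness if and only if it is unobstructed.
\end{proposition}

The idea is to move the diagonal of a witness, keeping a two-dimensional kernel,
until one entry either reaches the corresponding entry of~$S$ or goes to infinity.
In the first case we take a Schur complement, and in the second we delete the index.

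\begin{proof}
By Lemma~\ref{le:witness}, a matrix with an obstruction among its reductions has a
witness. We prove the converse by induction on the order $N=|V|$. No matrix of
order less than three has a witness. Let $S$ have a witness. If a proper reduction
of~$S$ has one too, the induction hypothesis gives the result. So we assume that
\begin{equation}\label{eq:minimal}
  \text{no proper reduction of $S$ has a witness,}
\end{equation}
and we show that $S$ itself is an obstruction. By~\eqref{eq:minimal}, every witness
for~$S$ is indexed by~$V$, and no proper reduction of~$S$ is an obstruction. In
Steps 1 to~3, $M$ is an \emph{arbitrary} witness for~$S$, and $L=\ker M$.

\medskip\noindent
\emph{Step 1: $\dim L=2$, and no coordinate form vanishes on~$L$.}

For every $h\in V$, the space $L_h=\{z\in L\mid z_h=0\}$ identifies with
$\ker M_{V\setminus\{h\}}$, so it is split by~\eqref{eq:minimal}. In particular
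$L_h\ne L$. Let $C$ be a circuit of~$L$ with $|C|\ge3$. If $|C|\ge4$ and $h\in C$,
then $C\setminus\{h\}$ is a circuit of~$L_h$, contrary to Lemma~\ref{le:split}. So
$|C|=3$. If $\dim L\ge3$, some form $z_h$ lies outside the span of the forms
indexed by~$C$. Then $C$ is a circuit of~$L_h$, which is again impossible.

If $N=3$, it follows that $M=rr\T$, where $r$ has no zero entry because $V$ is a
circuit. Then $S$ is a rank-one obstruction. From now on, $N\ge4$.

\medskip\noindent
\emph{Step 2: the coordinate forms are pairwise linearly independent on~$L$.}

Suppose that $z_h=\kappa z_c$ on~$L$, with $h\ne c$ and $\kappa\ne0$. As $L$ has a
circuit with three elements, there are indices $a,b$ such that $z_a,z_b,z_c$ are
pairwise independent. Let $I=V\setminus\{b,c,h\}$, which contains~$a$. A vector
of~$L$ with $z_b=z_c=0$ is zero, so $M_I\succ0$. The matrix $T=M/I$ is positive
semidefinite, with kernel the plane $\{z_h=\kappa z_c\}$. Hence its row~$b$ is
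zero, and
\[
  T_{cc}=\tau_0>0,\qquad T_{ch}=s\ne0,\qquad T_{hh}=s^2/\tau_0 .
\]

For $0<\tau<\infty$, define $M^\tau$ by changing the diagonal entries $c$ and~$h$
of~$M$ so that $T_{cc}=\tau$ and $T_{hh}=s^2/\tau$. Define $M^0$ by deleting~$h$ and
making $T_{cc}=0$. Define $M^\infty$ by deleting~$c$ and making $T_{hh}=0$. All
these matrices are positive semidefinite and have a two-dimensional kernel.
Counting a deleted coordinate as zero, this kernel is described as follows. The
coordinate $z_b$ is free. The pair $(z_c,z_h)$ lies on the line
$\ell_\tau=\{\tau z_c+sz_h=0\}$, with $\ell_\infty=\{z_c=0\}$. Finally, $z_I$ is a
linear function of $(z_b,z_c,z_h)$ that does not depend on~$\tau$. In particular,
\[
  z_a=\alpha z_b+\beta z_c+\gamma z_h
\]
with fixed coefficients. At $\tau=\tau_0$, the form $z_a$ is proportional neither to
$z_c$ nor to~$z_b$. So $\alpha\ne0$, and $\beta z_c+\gamma z_h$ does not vanish on
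$\ell_{\tau_0}$. As the lines are distinct, it vanishes on $\ell_\tau$ for at most
one $\tau\in[0,\infty]$, which we call exceptional. For any other~$\tau$, the forms
$z_a$, $z_b$ and any one of $z_c,z_h$ that has not been deleted are pairwise
independent on $\ker M^\tau$.

The values $\tau\in[0,\infty]$ for which each diagonal entry of $M^\tau$ is at
least the corresponding entry of~$S$ form a closed interval containing~$\tau_0$. At
least one of its endpoints, say~$\tau$, is not exceptional (if the interval is a
point, this point is~$\tau_0$). If $\tau\in\{0,\infty\}$, then $M^\tau$ is a
witness for a proper principal submatrix of~$S$. Otherwise,
$M^\tau_{cc}=S_{cc}$ or $M^\tau_{hh}=S_{hh}$; by symmetry, assume the former. Then
$S_{cc}\ge\tau>0$, and $M^\tau/\{c\}$ is a witness for $S/\{c\}$, because
$\{a,b,h\}$ is a circuit of its kernel. Both cases
contradict~\eqref{eq:minimal}.

\medskip\noindent
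\emph{Step 3: $M_{ii}>S_{ii}$ for all~$i$.}

We have $M_{ii}>0$. Otherwise $\mathbf e_i\in L$, and the forms $z_j$, $j\ne i$,
would all be proportional. If $M_{ii}=S_{ii}$, then $M/\{i\}$ is a witness for
$S/\{i\}$, since at least three pairwise independent forms remain. This
contradicts~\eqref{eq:minimal}.

\medskip\noindent
\emph{Step 4: the diagonal of $S$ is nonpositive.}

Suppose that $S_{ee}>0$ for some~$e$. Set $u=(S_{ie})_{i\ne e}$ and
$t^*=1/S_{ee}$. For $0<t\le t^*$, let
\[
  S(t)=S_{V\setminus\{e\}}-t\,uu\T .
\]
This is the Schur complement of the entry $(e,e)$ after it has been raised
to~$1/t$. In particular, $S(t^*)=S/\{e\}$.

We first observe that there are no $t\in(0,t^*]$ and distinct $a,b\ne e$ with
\begin{equation}\label{eq:forbidden}
  u_au_b\ne0,\qquad S(t)_{ab}=0,\qquad S(t)_{aa}\le0,\qquad S(t)_{bb}\le0 .
\end{equation}
Indeed, the proper reduction $S_{\{a,b,e\}}$ would be a rank-one obstruction, with
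$r=(\sqrt t\,u_a,\sqrt t\,u_b,1/\sqrt t)$.

Take a witness~$M$ and set $t_0=1/M_{ee}<t^*$. By Step~2, $M/\{e\}$ is a witness for
$S(t_0)$. By the induction hypothesis, some reduction $(S(t_0)/I)_W$ is an
obstruction. Here $S_I\succeq S(t_0)_I\succ0$. Exchanging the order of the two
Schur complements, we see that this obstruction is obtained from
$(S/I)_{W\cup\{e\}}$ by raising the entry $(e,e)$ and taking its Schur complement.
So $(S/I)_{W\cup\{e\}}$ has a witness, by Lemma~\ref{le:witness}.
Now \eqref{eq:minimal} gives $W=V\setminus\{e\}$, that is, $S(t_0)$ itself is an
obstruction. We rule out both kinds.

\smallskip
$\bullet$ Suppose that $S(t_0)$ is a sign obstruction, and take a frustrated cycle
in it. The diagonal of $S(t)$ is nonpositive for $t\in[t_0,t^*]$. Since $S(t^*)$ is
not an obstruction, some entry $S(t)_{ab}$ of the cycle vanishes at some
$t\in(t_0,t^*]$. This entry is not constant, so $u_au_b\ne0$. We
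obtain~\eqref{eq:forbidden}, a contradiction.

\smallskip
$\bullet$ Suppose that $S(t_0)$ is a rank-one obstruction, so that
$V=\{a,b,c,e\}$. Write $s_{ij}(t)=S(t)_{ij}$ and $p=s_{ab}s_{ac}s_{bc}$. When
$p(t)>0$, let $M(t)$ have the off-diagonal entries of~$S$ and the diagonal entries
\[
  M(t)_{ee}=\frac1t,\qquad
  M(t)_{ii}=tu_i^2+\frac{s_{ij}(t)s_{ik}(t)}{s_{jk}(t)}
  \quad\text{for }\{i,j,k\}=\{a,b,c\}.
\]
By~\eqref{eq:r}, $M(t)\succeq0$, and its kernel is given by
\begin{equation}\label{eq:kernel}
  \frac{z_a}{s_{bc}(t)}+\frac{z_b}{s_{ac}(t)}+\frac{z_c}{s_{ab}(t)}=0,
  \qquad z_e=-t(u_az_a+u_bz_b+u_cz_c).
\end{equation}
This kernel is not split. So $M(t)$ is a witness for~$S$ exactly when
$M(t)_{ii}\ge S_{ii}$ for all~$i$, which holds at~$t_0$.

Consider the set of $t\in[t_0,t^*]$ such that $p(t)>0$ and $M(t)$ is a witness. It
is closed relative to $\{p>0\}$. By Step~3, it is open in $[t_0,t^*]$ and does not
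contain~$t^*$. Hence $p$ has a first zero $t_1\in(t_0,t^*]$, and $M(t)$ is a witness
for all $t\in[t_0,t_1)$.

Assume that two factors of~$p$ vanish at~$t_1$, say $s_{ab}$ and~$s_{ac}$. Then
\[
  s_{ab}(t_0)=(t_1-t_0)u_au_b,\qquad s_{ac}(t_0)=(t_1-t_0)u_au_c .
\]
The first equation in~\eqref{eq:kernel} shows that $u_bz_b+u_cz_c$ is a multiple
of~$z_a$ on $\ker M(t_0)$. By the second one, so is~$z_e$. This contradicts Step~2.

So exactly one factor vanishes at~$t_1$, say~$s_{bc}$. It is not constant, hence
$u_bu_c\ne0$. Letting $t\uparrow t_1$ in $M(t)_{bb}\ge S_{bb}$ and in
$M(t)_{cc}\ge S_{cc}$, we get $S(t_1)_{bb}\le0$ and $S(t_1)_{cc}\le0$. This
is~\eqref{eq:forbidden} for the pair $b,c$, a contradiction.

\medskip
Thus $S$ has nonpositive diagonal. As it has a witness, it is not block-signed, by
Lemma~\ref{le:witness}. It is therefore a sign obstruction.
\end{proof}

\subsection{Equivalence between absence of obstructions and convexity}
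\label{ss:main}

\begin{theorem}\label{th:main}
Let $q$ be a quadratic function on~$\RR^n$, let $[n]=J\cup E\cup K$ be a partition
satisfying~\eqref{eq:standing}, and let $B$ be the test matrix. The following are
equivalent.
\begin{enumerate}
\item\label{it:convex} The conditional infimum $\qh$ is convex.
\item\label{it:allD} $B+D$ is unobstructed for every diagonal matrix $D\succ0$.
\item\label{it:smallt} $B+t\,\Id$ is unobstructed for arbitrarily small $t>0$.
\end{enumerate}
They hold in particular when $B$ itself is unobstructed.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:sweep}, Item~\ref{it:convex} means that $G_B$ is convex.

$\bullet$ Assume Item~\ref{it:convex}. For every~$W$, the function $G_{B_W}$ is
convex, being the restriction of~$G_B$ to a face of the orthant. By
Proposition~\ref{pr:dual} applied to each~$B_W$, the matrix $B+D$ has no witness
when $D\succ0$. Proposition~\ref{pr:key} gives Item~\ref{it:allD}, which clearly
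implies Item~\ref{it:smallt}.

$\bullet$ Assume that Item~\ref{it:convex} fails. By Proposition~\ref{pr:dual},
there is a diagonal $D\succ0$ such that $B+D\succeq0$ has a kernel that is not
split. Then $B+D$ is a witness for $B+t\,\Id$ whenever $0\le t\le\min_iD_{ii}$. By
Proposition~\ref{pr:key}, none of these matrices is unobstructed. So
Item~\ref{it:smallt} fails, and the case $t=0$ gives the last assertion.
\end{proof}

Item~\ref{it:smallt} is a finite test. For small~$t$, a positive definite principal
submatrix of $B+t\,\Id$ is indexed by a subset $I$ of~$J$. For each such~$I$, one
forms $S=(B+t\,\Id)/I$ and checks two things:
\begin{itemize}
\item the principal submatrix of $S$ on $\{i\mid S_{ii}\le0\}$ is block-signed;
\item no triple of indices satisfies~\eqref{eq:triangle}.
\end{itemize}
Only the signs of finitely many rational functions of~$t$ are involved. These signs
are constant for small $t>0$, and are read on the coefficients of lowest order. The
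role of~$t$ is to break ties (see Remark~\ref{re:ties}).

\subsection{Special cases and comparisons}
\label{ss:cases}

\paragraph{Comparison with \cite[\S3.1.3]{CDL}.}
Take $J=K=\emptyset$. For $t<1$, the diagonal of $B+t\,\Id$ is negative, so its
reductions are its principal submatrices. No obstruction is block-signed. Hence
$B+t\,\Id$ is unobstructed if and only if $B$ is block-signed. Normalizing
$\varepsilon_0=1$, this reads $\varepsilon_i\delta_i\le0$ for all~$i$ and
$\varepsilon_i\varepsilon_j\Lambda_{ij}\le0$ for $i\ne j$. The main theorem
of~\cite{CDL} is thus the case $J=K=\emptyset$ of Theorem~\ref{th:main}.

The same argument shows that, whenever $J=\emptyset$, the function $\qh$ is convex
if and only if $B$ is block-signed. For $K=[n]$ and $\delta=0$, this asks that
$\Lambda^{-1}$ have nonnegative entries after sign changes, which is the
counterpart of Reiers{\o}l's condition~\cite{NGTB}. When $J\ne\emptyset$, the
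criterion is no longer a sign condition on a single matrix.

\begin{example}[Two variables]\label{ex:two}
Let $n=2$ and $J=\{1,2\}$. The only reduction of order three of $B+t\,\Id$ is the
matrix itself, and a sign obstruction of order three
satisfies~\eqref{eq:triangle}. Hence $\qh$ \emph{fails} to be convex if and only if
\[
  \Lambda_{12}\delta_1\delta_2>0,\qquad
  \Lambda_{11}<\Lambda_{12}\delta_1/\delta_2,\qquad
  \Lambda_{22}<\Lambda_{12}\delta_2/\delta_1 .
\]
The first inequality alone says that $q$ is not block-signed. For instance,
$q(w)=2w_1^2+2w_1w_2-w_2^2+w_1+w_2$ is neither convex nor block-signed, yet $\qh$ is
convex.
\end{example}

\paragraph{A strictly convex block together with concave variables.}
In the next case, the test needs no perturbation.

\begin{corollary}\label{co:block}
Suppose that the indices of~$B$ are partitioned into $P$ and~$H$, with
$B_P\succ0$ and $B_{aa}<0$ for all $a\in H$. Then $\qh$ is convex if and only if
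there is $\varepsilon\in\{-1,1\}^H$ such that
\begin{equation}\label{eq:common}
  \varepsilon_a\varepsilon_b\,(B/I)_{ab}\le0
  \qquad\text{for all $I\subset P$ and all distinct $a,b\in H$.}
\end{equation}
\end{corollary}

\begin{proof}
We only use diagonal matrices $D\succ0$ such that $B_{aa}+D_{aa}<0$ on~$H$. The
number $(B/I)_{ab}\det B_I$ is the minor of~$B$ with rows $I\cup\{a\}$ and columns
$I\cup\{b\}$. Expanding the same minor of $B+D$ in the entries of~$D$, we get, for
$I\subset P$ and distinct $a,b\in H$,
\begin{equation}\label{eq:average}
  ((B+D)/I)_{ab}=\sum_{I'\subset I}
  \frac{\det B_{I'}\prod_{i\in I\setminus I'}D_{ii}}{\det(B+D)_I}\,(B/I')_{ab}.
\end{equation}
The weights are positive and sum to one.

$\bullet$ Assume~\eqref{eq:common}. Every positive definite principal submatrix of
$B+D$ is indexed by some $I\subset P$; let $S=(B+D)/I$. Then
$S_{P\setminus I}\succ0$, and $S_H$ is block-signed by~\eqref{eq:average}. So $S$
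contains no sign obstruction, and $S_H$ contains no rank-one obstruction. A
rank-one obstruction has no positive definite principal submatrix of order two. The
only remaining candidates are therefore triples $\{k,a,b\}$ with
$k\in P\setminus I$ and $a,b\in H$. For such a triple, \eqref{eq:triangle} gives
$S_{ab}\ne0$ and
\[
  S_{ab}\Bigl(S_{ab}-\frac{S_{ka}S_{kb}}{S_{kk}}\Bigr)\le0 .
\]
The second factor is the entry $(a,b)$ of $(B+D)/(I\cup\{k\})$. By
\eqref{eq:common} and~\eqref{eq:average}, it is nonzero and has the sign
of~$S_{ab}$, a contradiction. So $B+D$ is unobstructed, and
Theorem~\ref{th:main} applies.

$\bullet$ Assume that $\qh$ is convex. Fix distinct $a,b\in H$, and set
$f(D)=((B+D)/P)_{ab}$. We have $f(D)\to(B/I)_{ab}$ when $D_{ii}\to0$ on~$I$ and
$D_{ii}\to\infty$ on $P\setminus I$. Suppose that two of the numbers $(B/I)_{ab}$
have opposite signs. Then $f(D)>0>f(D')$ for some $D,D'$. Go from $D$ to~$D'$ by
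changing one entry at a time. As $f$ is a nonzero rational function, we may perturb
$D,D'$ so that $f\ne0$ at all the intermediate matrices. Then $f$ changes sign
along a segment on which only one entry $D_{kk}$, $k\in P$, varies.

On this segment, $f=S_{ab}-S_{ka}S_{kb}/S_{kk}$, where
$S=(B+D)/(P\setminus\{k\})$ and only $S_{kk}>0$ varies. Hence $S_{ka}S_{kb}\ne0$. At
the zero of~$f$, the matrix $S_{\{k,a,b\}}$ satisfies~\eqref{eq:triangle}, contrary
to Theorem~\ref{th:main}.

So the nonzero numbers $(B/I)_{ab}$, $I\subset P$, all have the same sign.
By~\eqref{eq:average}, it is the sign of $((B+D)/P)_{ab}$. The matrix $(B+D)/P$ has
negative diagonal, so it is block-signed by Theorem~\ref{th:main}. Its sign vector
satisfies~\eqref{eq:common}.
\end{proof}

\begin{example}[One concave variable]\label{ex:one}
Let $J=[n]$, $\Lambda_{[n-1]}\succ0$ and $\Lambda_{nn}<0$.
Corollary~\ref{co:block} applies with $H=\{0,n\}$. It shows that $\qh$ is convex if
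and only if the numbers
\begin{equation}\label{eq:numbers}
  \delta_n-\Lambda_{nI}\Lambda_I^{-1}\delta_I,\qquad I\subset[n-1],
\end{equation}
are all nonnegative or all nonpositive. They all have the strict sign
of~$\delta_n$ when $|\delta_n|$ is large. Hence, for every choice of nonzero signs
for the linear and off-diagonal coefficients, there is a nonempty open set of
nonconvex functions~$q$ with these signs for which $\qh$ is convex. Only a fraction
$2^{-n(n-1)/2}$ of these choices of signs is block-signed.
\end{example}

\paragraph{Comparison with \cite{KKA}.}
The classes in~\cite{KKA} are assembled from convex subproblems, subproblems with a
sign pattern, and separable subproblems with few constraints, placed on cliques
that share at most one index. They allow nondiagonal constraints, which we do not
treat. When all the coefficients of~$q$ are nonzero, there is a single clique and
no decomposition to exploit, whereas Example~\ref{ex:one} still yields functions
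that are neither convex nor block-signed. For the constraints $w\rel x$,
Theorem~\ref{th:hidden} below shows that any condition that guarantees exactness
for all right-hand sides implies ours.

\begin{remark}\label{re:ties}
One cannot simply put $t=0$ in Theorem~\ref{th:main}. For
$q(w)=(w_1+w_2)^2+w_1+w_2$ and $J=\{1,2\}$, the matrix $B$ is a rank-one
obstruction, yet $\qh$ is convex by Example~\ref{ex:two}. Making the
inequalities~\eqref{eq:triangle} strict does not help. Indeed, take $J=\{1,2,3\}$ and
\[
  q(w)=w_1^2+w_2^2-w_3^2+2w_3(w_1-w_2)+2(w_1+w_2).
\]
The numbers~\eqref{eq:numbers} are $0,-2,2,0$, so $\qh$ is not convex. The only
obstructions among the reductions of~$B$ are $B/\{1\}$ and $B/\{2\}$, and each of
them has an equality in~\eqref{eq:triangle}.
\end{remark}

\section{Hidden convexity and S-procedure}
\label{sec:appl}

In~\S\ref{ss:hidden}, we show that the test governs a whole class of penalized
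problems. In~\S\ref{ss:S}, we do the same for the S-procedure.

\subsection{Hidden convexity with monotone penalties}
\label{ss:hidden}

We call $\phi\colon\RR_+^n\to\RR\cup\{+\infty\}$ \emph{admissible} if it is convex,
nondecreasing in $x_i$ for $i\in J$, and nonincreasing in $x_i$ for $i\in K$. The
semidefinite relaxation of~$\qh$ is the convex function
\[
  \qs(x)=\inf\left\{\tr(\Lambda X)+\delta\T w\ \middle|\
  \begin{array}{l}X\succeq ww\T,\quad X_{ii}\le x_i\ (i\in J),\\
  X_{ii}=x_i\ (i\in E),\quad X_{ii}\ge x_i\ (i\in K)\end{array}\right\}.
\]
Taking $X=ww\T$ shows that $\qs\le\qh$.

\begin{theorem}\label{th:hidden}
The conditions of Theorem~\ref{th:main} are equivalent to $\qh=\qs$, and also to
the equality
\begin{equation}\label{eq:hidden}
  \inf_{w\in\RR^n}\bigl(q(w)+\phi(\sigma(w))\bigr)
  =\inf_{x\in\RR_+^n}\bigl(\qs(x)+\phi(x)\bigr)
  \qquad\text{for every admissible }\phi .
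\end{equation}
Under these conditions, if $x^*$ solves the convex program on the right and $w^*$
attains $\qh(x^*)$, then $w^*$ solves the problem on the left.
\end{theorem}

\begin{proof}
If $\qh=\qs$, then $\qh$ is convex. Conversely, suppose that $\qh$ is convex, and
let $A$ be the bordered matrix. By Lemma~\ref{le:hom}, $G=G_{A,K}$ is convex and
positively homogeneous, hence subadditive. Let $(w,X)$ be feasible for $\qs(x)$,
and write
\[
  Y=\begin{pmatrix}1&w\T\\w&X\end{pmatrix}=\sum_kz^k(z^k)\T .
\]
The constraints defining $G(1,x)$ are weaker than those defining $G(\diag Y)$, so
\[
  G(1,x)\le G(\diag Y)\le\sum_kG(\sigma(z^k))\le\sum_k(z^k)\T Az^k=\tr(AY).
\]
By~\eqref{eq:hom}, this reads $\qh(x)\le\tr(\Lambda X)+\delta\T w$. Thus $\qh=\qs$.

Let $\phi$ be admissible. We always have $w\rel\sigma(w)$, and $w\rel x$ implies
$\phi(\sigma(w))\le\phi(x)$. Therefore, for any~$q$,
\begin{equation}\label{eq:tower}
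  \inf_{w}\bigl(q(w)+\phi(\sigma(w))\bigr)=\inf_{x}\bigl(\qh(x)+\phi(x)\bigr).
\end{equation}
So $\qh=\qs$ implies~\eqref{eq:hidden}. It also implies the claim on minimizers,
since $q(w^*)+\phi(\sigma(w^*))\le\qh(x^*)+\phi(x^*)$. Finally, given~$\bar x$, apply
\eqref{eq:hidden} to the indicator function of $\{\sigma(w)\mid w\rel\bar x\}$,
which is admissible. We get $\qh(\bar x)\le\qs(\bar x)$.
\end{proof}

For $J=K=\emptyset$, this confirms the suggestion of \cite[\S3.2.1]{CDL} in a
precise sense: the block-signed condition is necessary if \eqref{eq:hidden} is to
hold for all convex~$\phi$. For nondecreasing~$\phi$, Examples~\ref{ex:two}
and~\ref{ex:one} show that it is not necessary. Unlike in~\cite{CDL}, the signs of
a minimizer may now depend on~$x^*$. After the perturbation used
in~\eqref{eq:sdp}, they are read on the kernel of the dual matrix,
by~\eqref{eq:round}.

\subsection{The S-procedure for diagonal constraints}
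\label{ss:S}

Consider a system $\Gamma\sigma(w)\le b$ of any finite number of inequalities. We
call it \emph{admissible} if the columns of~$\Gamma$ indexed by~$J$ are nonnegative,
those indexed by~$K$ are nonpositive, and some~$w$ satisfies all the inequalities
strictly. The \emph{S-procedure} (see~\cite{PT}) is \emph{valid} for $q$ and this
system if, for every real~$c$ such that $q\ge c$ on the feasible set, there is a
vector $\lambda\ge0$ with
\begin{equation}\label{eq:S}
  q(w)+\lambda\T(\Gamma\sigma(w)-b)\ge c\qquad\text{for all }w\in\RR^n .
\end{equation}

\begin{corollary}
The S-procedure is valid for $q$ and every admissible system if and only if the
conditions of Theorem~\ref{th:main} hold.
\end{corollary}

\begin{proof}
$\bullet$ Suppose that $\qh$ is convex. By~\eqref{eq:tower}, the value function
\[
  v(b')=\inf\{q(w)\mid\Gamma\sigma(w)\le b'\}
       =\inf\{\qh(x)\mid x\ge0,\ \Gamma x\le b'\}
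\]
is convex and nonincreasing. If $q\ge c$ on the feasible set, then $v(b)\ge c$. By
strict feasibility, $b$ is interior to the domain of~$v$. So $v$ has a subgradient
$-\lambda$ at~$b$, with $\lambda\ge0$. For all~$w$, we get
$q(w)\ge v(\Gamma\sigma(w))\ge c-\lambda\T(\Gamma\sigma(w)-b)$.

$\bullet$ Conversely, fix $\bar x\in\RR_+^n$ and $\eta>0$. The system
\[
  w_i^2\le\bar x_i+\eta\quad(i\notin K),\qquad -w_i^2\le-\bar x_i+\eta\quad(i\notin J)
\]
is admissible. Let $c_\eta$ be the minimum of~$q$ under these constraints.
By~\eqref{eq:standing}, the minimizers remain bounded as $\eta\to0$, so
$c_\eta\to\qh(\bar x)$. Take $\lambda$ as in~\eqref{eq:S} for $c=c_\eta$, and set
$\ell(x)=c_\eta-\lambda\T(\Gamma x-b)$. If $w\rel x$, then
$q(w)\ge\ell(\sigma(w))\ge\ell(x)$. So $\ell\le\qh$, while
$\ell(\bar x)\ge c_\eta$. Thus $\qh$ is a supremum of affine functions.
\end{proof}

\section{Conclusion}
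\label{sec:conclusion}

We have characterized the quadratic functions whose conditional infimum is convex
under equality and inequality constraints on the squares of the variables. The
block-signed condition of Chancelier and De Lara is the case of equalities. With
upper bounds, it has to be checked on the concave variables of every Schur
complement, and exactly one further obstruction appears, of order three. The
resulting test also decides the exactness of the semidefinite relaxation and the
validity of the S-procedure over all monotone diagonal constraints. We have not
treated lower bounds with a singular block~$\Lambda_K$. Nor have we characterized
exactness for one fixed constraint matrix~$\Gamma$, where our condition is only
sufficient.

\appendix
\section{Complexity of the test}
\label{app}

The block-signed condition can be checked in linear time
\cite[Appendix~A]{CDL}, whereas our test inspects up to $2^{|J|}$ Schur
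complements. The next result shows that no polynomial test exists unless
$\mathrm P=\mathrm{NP}$. The different problem of recognizing exactness for a
single max-cut instance is studied in~\cite{Bh}.

\begin{proposition}
For rational data satisfying~\eqref{eq:standing}, deciding whether $\qh$ is convex
is coNP-complete. It remains so when $J=[n]$ and $\Lambda$ has exactly one negative
eigenvalue.
\end{proposition}

\begin{proof}
$\bullet$ By Theorem~\ref{th:main} and the stabilization of signs, $\qh$ is not
convex if and only if there are sets $I,W$ such that, for all small $t>0$,
$(B+t\,\Id)_I\succ0$ and $((B+t\,\Id)/I)_W$ is an obstruction. Given $(I,W)$, this
is checked from polynomially many minors of $B+t\,\Id$. Each is a polynomial
in~$t$, computable in polynomial time by interpolation. So the problem is in coNP.

$\bullet$ Peeters~\cite{Peeters} proved that the following problem is NP-complete:
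given a bipartite graph and an integer $k\ge1$, does the graph contain a complete
bipartite subgraph with at least $k$ edges? Let the graph have vertex set~$[m]$ and
sides $V_1,V_2$. Define a symmetric matrix~$C$ by $C_{ij}=-1$ if $ij$ is an edge,
$C_{ij}=m^2$ if $i,j$ are nonadjacent and on different sides, and $C_{ij}=0$
otherwise. For $I\subset[m]$, consider the integer
\[
  c(I)=\sum_{i\in I\cap V_1}\ \sum_{j\in I\cap V_2}C_{ij}.
\]
The answer is yes if and only if $c(I)\le-k$ for some~$I$.

Set $n=m+1$, $J=[n]$, $\eta=1/(8m^7)$, and
\[
  \Lambda=\begin{pmatrix}\Id+\eta C&\mathbf 1_{V_2}\\ \mathbf 1_{V_2}\T&-1\end{pmatrix},
  \qquad
  \delta=\begin{pmatrix}\mathbf 1_{V_1}\\ \eta(k-\tfrac12)\end{pmatrix}.
\]
As $\|C\|\le m^3$, we have $\Id+\eta C\succ0$. So $\Lambda$ has exactly one negative
eigenvalue, and Example~\ref{ex:one} applies. The Neumann series gives
$\|\Lambda_I^{-1}-\Id+\eta C_I\|\le2\eta^2m^6$ for $I\subset[m]$. Since $V_1$ and
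$V_2$ are disjoint, the number~\eqref{eq:numbers} differs from
$\eta(k-\frac12+c(I))$ by at most $2\eta^2m^7=\eta/4$. It is therefore negative if
$c(I)\le-k$, and positive otherwise, in particular for $I=\emptyset$. Hence $\qh$
is convex if and only if the answer is no.
\end{proof}

\end{document}
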